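# The price of a common single-copy measurement in nested quantum model selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum information criteria of Yano and Yamamoto compare several models of a quantum state using data from one single-copy measurement. Their penalty terms depend on this measurement, and different models favour different measurements. We study the smallest factor $\Gamma$ such that one measurement brings the penalty of every model in a nested family within a factor $\Gamma$ of that model's optimum. For $N$-qubit quantum Boltzmann machines ordered by interaction order $1,\dots,N$, we prove that $\Gamma=\Theta(\sqrt N)$ at the maximally mixed state. The upper bound rests on a new anticoncentration inequality for Pauli weights. For arbitrary regular nested models through that state with at most $p$ parameters, the largest possible $\Gamma$ for the classical-shadow penalty lies between $\frac12\log p+0.98$ and $\frac12\log p+1$. The $\sqrt N$ loss cannot be repaired by a better criterion. In the large-sample limit, locally around the maximally mixed state, every procedure with nonadaptive single-copy measurements suffers it in worst-case relative entropy risk, compared with an oracle that chooses both model and measurement. In the same regime, one round of adaptivity reduces the factor to $1+o(1)$ as $N\to\infty$.

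## 1. Introduction

A state of many qubits is usually estimated within a parametric model, and the size of that model has to be inferred from the data. A basic example is the quantum Boltzmann machine (QBM) [1], where one must decide whether the Hamiltonian needs two-body, three-body or higher terms. The candidates then form a hierarchy $M_1\subset M_2\subset\cdots\subset M_K$.

In classical statistics, such a hierarchy costs little. For nested Gaussian regression models, Akaike's criterion [2] asymptotically matches the risk of the best candidate as that risk grows relative to the noise variance [3, 4]. One data set serves all the candidates.

Classical criteria have been applied to quantum measurement data, for example to select the rank of a state [5]. Yano and Yamamoto [6] derived criteria for the quantum relative entropy itself, and these were later extended to singular models [7]. The penalty is no longer a parameter count, because it also records how well the measurement suits the model. As observed in [6], one measurement need not suit all candidates equally well. This raises the question of how far the criteria can be improved by redesigning the measurement that the candidates share.

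Much is known about optimizing a single-copy measurement for one task. There are bounds on the Fisher information [8], characterizations of the cost of estimating a given set of Pauli observables [9, 10], and sharp results for Pauli weights up to $\log_3(2N+1)$ [11, 12]. Chen, Gong and Ye [9] also show that a measurement chosen without knowing the target observables can be exponentially inefficient, but their candidate targets are not nested. An exponential advantage of adaptivity is known for a structured estimation problem [13]. The classical counterpart of our question is experimental design for a class of models [14, 15]. For nested quantum models, we know of no earlier bound beyond the factor $K$ obtained by dividing the copies equally.

In this paper we determine this factor, which we call the price of a common measurement, in two cases at the maximally mixed state.

- For the hierarchy of all interaction orders on $N$ qubits, it is $\Theta(\sqrt N)$ for both penalties of [6] (Theorem 1).
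- For the shadow penalty, its worst value over regular hierarchies with at most $p$ parameters is $\frac12\log p+1$, up to an additive error of $0.02$ (Theorem 2).

We then show that the first price limits every criterion and estimator based on nonadaptive single-copy measurements. It disappears as $N\to\infty$ if a criterion is evaluated on pilot data before the main measurement is chosen (Theorem 3). These two statements are local around the maximally mixed state, and the number of copies tends to infinity first.

The mechanism is as follows. A measurement distributes at most $2^N$ units of Fisher information among the Pauli weights. A model of order between $N/2$ and $2N/3$ needs this information at its highest few weights. A measurement tailored to one model can put about $2^N/\sqrt N$ there, while a shared measurement must leave some such weight with only $O(2^N/N)$. The matching upper bound requires proving that tailored measurements cannot concentrate much more sharply.

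Section 2 recalls the criteria and defines the price. Section 3 gives the bounds, and Section 4 turns them into statements about risk. Section 5 discusses what remains open. Proofs are in the appendices.

## 2. Quantum information criteria and their penalties

Let $M_1\subset\cdots\subset M_K$ be smooth models of full-rank states $\sigma(\theta)$ in dimension $d$. The model $M_k$ is obtained by freezing all but the first $p_k$ parameters, where $1\le p_1<\cdots<p_K=p$. Until Section 4, the true state $\rho$ lies in $M_1$. We assume regularity, meaning that the derivatives $\partial_i\sigma$ are linearly independent at $\rho$.

A *scheme* is a finite, tomographically complete POVM $\Pi=\{\Pi_x\}$ on one copy, together with unit-trace Hermitian snapshots $\hat\rho_x$ such that
$$\sum_x \mathrm{Tr}(\Pi_x\rho')\,\hat\rho_x=\rho'\qquad\text{for every state }\rho'.$$
This includes classical shadows [16] built from finite ensembles of unitaries. With $L_i=\partial_i\log\sigma$, define at $\rho$
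$$
(J_Q)_{ij}=\mathrm{Tr}(\partial_i\sigma\,L_j),\qquad
(I_C)_{ij}=\sum_x\frac{\mathrm{Tr}(\Pi_x\partial_i\sigma)\,\mathrm{Tr}(\Pi_x\partial_j\sigma)}{\mathrm{Tr}(\Pi_x\rho)},\qquad
(I_Q)_{ij}=\mathbb E\,[\mathrm{Tr}(\hat\rho L_i)\,\mathrm{Tr}(\hat\rho L_j)].
$$
Here $J_Q$ is the Bogoliubov–Kubo–Mori Fisher information. Restricting each matrix to the first $p_k$ parameters gives the two *penalties*
$$T_k^{\rm LL}=\mathrm{Tr}(J_QI_C^{-1}),\qquad T_k^{\rm sh}=\mathrm{Tr}(I_QJ_Q^{-1}).$$
With estimated penalties substituted, the criteria of [6] are
$$\mathrm{QAIC}_{\rm LL}=-2\ell_{\rm LL}+p_k+\hat T_k^{\rm LL},\qquad \mathrm{QAIC}_{\rm shadow}=-2\ell_{\rm shadow}+2\hat T_k^{\rm sh}.$$
Here $\ell_{\rm LL}$ is the maximized log-likelihood and $\ell_{\rm shadow}$ is its shadow analogue. The criterion $\mathrm{QTIC}_{\rm shadow}$ uses a different estimate of $T_k^{\rm sh}$. In the derivation of [6], $T_k/(2n)$ is also the leading term of the relative entropy risk of the corresponding fit from $n$ copies.

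For either penalty, define
$$R_k=\inf_\Pi T_k(\Pi),\qquad \Gamma=\inf_\Pi\max_{k\le K}\frac{T_k(\Pi)}{R_k},\tag{1}$$
with infima over schemes. We call $\Gamma$ the *price of a common measurement*.

Three elementary facts will be used throughout. First, a triangular change of parameters makes $J_Q$ the identity without changing the penalties. Second,
$$T_k^{\rm sh}\ge T_k^{\rm LL}\ge p_k.\tag{2}$$
Indeed, when $J_Q=1$, the statistics $\mathrm{Tr}(\hat\rho L_i)$ are locally unbiased for the parameter displacements, so the Cramér–Rao inequality gives $I_Q\ge I_C^{-1}$. Monotonicity of relative entropy gives $I_C\le J_Q$. Third, both penalties, and hence $R_k$, are nondecreasing in $k$. For $T^{\rm LL}$ this holds because the inverse of a principal submatrix is at most the corresponding submatrix of the inverse.

Logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change.

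## 3. Price of a common measurement

### 3.1 Hierarchy of interaction orders: a square-root law

Let $d=2^N$, and let $|P|$ be the weight of a Pauli string $P$. The QBM of order $k$ is
$$M_k:\quad \sigma(\theta)=\frac1{Z(\theta)}\exp\Big(\sum_{1\le|P|\le k}\theta_PP\Big),\qquad k=1,\dots,N.\tag{3}$$
There are $m_w=3^w\binom Nw$ strings of weight $w$, so $p_k=m_1+\cdots+m_k$.

**Theorem 1.** *For the hierarchy (3) at $\rho=I/d$, the two penalties have the same optima $R_k$ and the same price $\Gamma_N$, and*
$$c\sqrt N\le\Gamma_N\le C\sqrt N.$$
*Moreover,*
$$c\sqrt N\,2^{-N}m_k^2\le R_k\le C\sqrt N\,2^{-N}m_k^2\qquad(N/2<k\le 2N/3).\tag{4}$$
*If instead $\rho\in M_1$ has condition number $e^\beta$, the price for the shadow penalty lies between $e^{-2\beta}\Gamma_N$ and $e^{2\beta}\Gamma_N$.*

The proof starts by reducing the problem to the sector lengths [17] of a state $\tau$,
$$A_w(\tau)=\sum_{|P|=w}(\mathrm{Tr}\,\tau P)^2.$$
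Let $\mathcal A$ be the convex hull of the vectors $(A_1(\tau),\dots,A_N(\tau))$. This set is compact. For $a\in\mathcal A$, put
$$F_k(a)=\sum_{w=1}^k\frac{m_w^2}{a_w}.$$

**Lemma 1.** *For (3) at $\rho=I/d$, and for either penalty,*
$$R_k=\min_{a\in\mathcal A}F_k(a),\qquad \Gamma_N=\min_{a\in\mathcal A}\max_k\frac{F_k(a)}{R_k}.$$

The symmetrization behind this lemma is standard; compare the Pauli conjugation argument of [9]. The main new ingredient is the following inequality.

**Proposition 2.** *Let $0\le k<3N/4$ be an integer and put $\delta=3/4-k/N$. Every $N$-qubit state $\tau$ satisfies*
$$\sum_{w:\,|w-k|\le1/\delta}A_w(\tau)\le\frac{C\,2^N}{\delta^{3/2}\sqrt N}.\tag{5}$$

Purity alone gives the bound $2^N$. Proposition 2 gains a factor $\sqrt N$ at fixed $\delta$, and we also need its dependence on $\delta$ as $k$ approaches $3N/4$. The proof uses the positivity of Rains' shadow enumerators [18] in their Bell-sampling form [19]. A classical relative is the theorem of Linial and Samorodnitsky [20]: in a binary linear code of fixed rate above $1/2$, only an $O(N^{-1/2})$ fraction of the words can share one weight.

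The usual measurements are far from attaining $\Gamma_N$. The random Pauli measurement used in [6] has $a_w=\binom Nw$, and it loses a factor of order $(5/4)^N$ at $k=N$. The random Clifford measurement has $a_w=m_w/(2^N+1)$, and it loses $(2^N+1)/3$ at $k=1$. Our construction mixes these two with measurements in GHZ bases on blocks of random size. The block size $g$ has probability proportional to $(|g-N/2|+1)^{-1/2}$. Appendix A contains the proofs.

### 3.2 General hierarchies: a logarithmic law

Nesting alone keeps the price logarithmic in the number of parameters. For a state with condition number $e^\beta$, put $\kappa=(\beta/2)\coth(\beta/2)$, with $\kappa=1$ at $\beta=0$.

**Theorem 2.** *Every hierarchy as in Section 2 satisfies*
$$\Gamma^{\rm sh}\le1+\tfrac12\log p+\tfrac14\log\kappa,\qquad \Gamma^{\rm LL}\le1+2\log p+\log\kappa.\tag{6}$$
*For every $p$, there is a hierarchy of QBMs with $p$ parameters in its largest model such that, at the maximally mixed state, both prices are at least*
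$$\sum_{i=1}^p\frac1{2i-1}>\tfrac12\log p+0.98.\tag{7}$$

At the maximally mixed state, this determines the worst shadow price within $0.02$ for every $p$, and the worst likelihood price within a constant factor. The example adds one anticommuting Pauli term at each step. It has $p$ parameters on $\lceil p/2\rceil$ qubits, so an unbounded price does not require exponentially large models. For (3), Theorem 2 gives only $O(N)$, which is why Proposition 2 is needed. The proof is in Appendix B.

## 4. Consequences for model selection

One might hope to avoid the price by changing the penalty, shrinking the estimate or averaging over models. To cover all such changes, we now consider arbitrary procedures for the hierarchy (3).

For each $n$, a *procedure* measures $n$ copies one at a time with finite-outcome POVMs and returns any state $\hat\sigma_n$. It may use independent randomness, and its POVMs need not be tomographically complete. It is *nonadaptive* if the POVMs do not depend on earlier outcomes. They may still vary between copies. The methods of [6] are nonadaptive.

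Let the true state be $\sigma(h/\sqrt n)\in M_N$. At this scale, approximation error and estimation error are comparable. Write $h_w$ for the coordinates of weight $w$, and $h_{>k}$ for those of weight above $k$. An oracle that selects the best order and uses the best measurement for it has asymptotic risk $R^*(h)/(2n)$, where
$$R^*(h)=\min_{1\le k\le N}\{R_k+|h_{>k}|^2\}.$$
We measure a procedure by its worst ratio to this benchmark:
$$\mathcal E=\sup_{b>0}\ \limsup_{n\to\infty}\ \sup_{|h|\le b}\ \frac{2n\,\mathbb E\,D\big(\sigma(h/\sqrt n)\,\|\,\hat\sigma_n\big)}{R^*(h)}.$$

**Theorem 3.**

1. *For every $N$, every nonadaptive procedure has $\mathcal E\ge\Gamma_N$, and every procedure has $\mathcal E\ge1$.*
2. *There are numbers $\varepsilon_N\to0$ such that some nonadaptive procedure has $\mathcal E\le(1+\varepsilon_N)\Gamma_N$, and some procedure with two measurement stages has $\mathcal E\le1+\varepsilon_N$.*

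Thus $\Gamma_N$ is, to a factor $1+o(1)$, the best oracle ratio available from a measurement fixed in advance.

The two-stage procedure is itself an information criterion. A small fraction of the copies provides asymptotically unbiased estimates $U_w$ of $|h_w|^2$. The procedure minimizes $B_k-\sum_{w\le k}U_w$, where $B_k$ is the penalty of a nearly optimal measurement for $M_k$. It then applies the selected measurement to the remaining copies. The proof is in Appendix C.

## 5. Conclusion

Sharing one single-copy measurement among nested quantum models has a cost. At the maximally mixed state, it is $\Theta(\sqrt N)$ for the interaction hierarchy, and no criterion can remove it locally without adaptivity. For the shadow penalty at that state, the worst cost over regular hierarchies with at most $p$ parameters is $\frac12\log p+O(1)$.

Several restrictions should be kept in mind. The $\sqrt N$ lower bound comes from orders between $N/2$ and $2N/3$, whose models have exponentially many parameters, and we have not determined its leading constant. Theorem 3 takes $n\to\infty$ before $N\to\infty$ and gives no finite-sample guarantee. We have not determined the price at low temperature, where we have only the general bounds above. Joint measurements on several copies are outside the setting of [6] and of this paper.

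## Appendix A. Details for the hierarchy of interaction orders

### A.1 Proof of Lemma 1

At $\theta=0$ we have $\partial_P\sigma=P/d$, $L_P=P$ and $J_Q=1$. Write $\Pi_x=d\,q_x\tau_x$, where the $\tau_x$ are states and $q$ is a probability vector. Then
$$(I_C)_{PP'}=\sum_xq_x\,\mathrm{Tr}(\tau_xP)\,\mathrm{Tr}(\tau_xP').\tag{A.1}$$
Hence $a_w=\sum_{|P|=w}(I_C)_{PP}$ defines a point of $\mathcal A$. Since $(I_C^{-1})_{PP}\ge1/(I_C)_{PP}$, the Cauchy–Schwarz inequality and (2) give $T_k^{\rm sh}\ge T_k^{\rm LL}\ge F_k(a)$ for all $k$.

Conversely, suppose that $a=\sum_i\pi_iA(\tau_i)$ has positive entries. Let $\mathcal G$ be the finite group generated, modulo phases, by single-qubit Clifford gates and qubit permutations. The operators $d\,\pi_iU\tau_iU^\dagger/|\mathcal G|$, for $U\in\mathcal G$, form a POVM.

For this POVM, averaging over the Pauli subgroup makes (A.1) vanish when $P\ne P'$, including when $P'=I$. The group acts transitively, up to sign, on the strings of each weight. Therefore $I_C$ is diagonal with entries $a_{|P|}/m_{|P|}$. Define
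$$\hat\rho_x=\frac1d\Big(I+\sum_{P\ne I}\frac{m_{|P|}}{a_{|P|}}\mathrm{Tr}(\tau_xP)\,P\Big).$$
Expanding $d\,\mathrm{Tr}(\tau_x\rho')=\sum_{P'}\mathrm{Tr}(\tau_xP')\mathrm{Tr}(\rho'P')$ shows that these snapshots are unbiased. In particular, the POVM is complete. Also $I_Q=I_C^{-1}$, so both penalties equal $F_k(a)$ for every $k$. We denote this scheme by $\Pi[a]$.

Finally, any $a\in\mathcal A$ can be made positive by mixing in a fraction $\epsilon$ of the product-state vector $a^{\rm pr}_w=\binom Nw$. This increases each $F_k$ by a factor of at most $(1-\epsilon)^{-1}$. The minima are attained by compactness and lower semicontinuity. ∎

### A.2 Proof of Proposition 2

The operator $X\otimes X+Y\otimes Y+Z\otimes Z$ equals $1$ on the triplet space and $-3$ on the singlet. Let $b_s$ be the probability of finding $s$ singlets among the $N$ corresponding qubit pairs of $\tau\otimes\tau$. Then [18, 19]
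$$\sum_{w=0}^NA_wy^w=\mathrm{Tr}\Big[(\tau\otimes\tau)\prod_{i=1}^N\big(1+y(X\otimes X+Y\otimes Y+Z\otimes Z)_i\big)\Big]=\sum_{s=0}^Nb_s(1+y)^{N-s}(1-3y)^s.\tag{A.2}$$
Setting $y=1$ gives $\sum_wA_w\le2^N$. We may therefore assume $\delta^2N\ge1$, since (5) is otherwise immediate.

Define real numbers $c_{s,w}$ by
$$\Phi_s(z)=e^{-kz}\Big(\frac{1+e^z}2\Big)^{N-s}\Big(\frac{3e^z-1}2\Big)^s=\sum_wc_{s,w}\,e^{(w-k)z}.$$
By (A.2), $2^{-N}A_w=\sum_s(-1)^sb_sc_{s,w}$. The coefficients $c_{s,w}$ can be exponentially large, so we pair them with a smooth test function.

Put $\epsilon=\delta/40$. Let $G$ be a centred Gaussian variable of variance $1/(16N)$. Let $U$ be the sum of two uniform variables on $[-\epsilon/2,\epsilon/2]$, with all three variables independent. Thus $|U|\le\epsilon$, and the density of $U$ is at most $1/\epsilon$. Set
$$f(x)=\mathbb E\,e^{i(G+U)x}=e^{-x^2/(32N)}\Big(\frac{\sin(\epsilon x/2)}{\epsilon x/2}\Big)^2.$$
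This function is nonnegative. It is at least $1/2$ for $|x|\le1/\delta$, because $1/\delta\le\sqrt N$. Since $A_w\ge0$ and $\sum_sb_s=1$, it suffices to prove, for every $s$, that
$$S_s:=\sum_wc_{s,w}f(w-k)\quad\text{satisfies}\quad|S_s|\le C\delta^{-3/2}N^{-1/2}.$$

**Case $s\le N/4-\delta N/2$:** For real $t$ and $u=\sin^2(t/2)$,
$$|\Phi_s(it)|^2=(1-u)^{N-s}(1+3u)^s\le e^{-(N-4s)u}\le e^{-2\delta Nu}.$$
We have $S_s=\mathbb E\,\Phi_s(i(G+U))$. Condition on $G$, and use periodicity, $2\epsilon<2\pi$, and $|\sin(t/2)|\ge|t|/\pi$ on $[-\pi,\pi]$. This gives
$$|S_s|\le\frac1\epsilon\int_{-\pi}^{\pi}e^{-\delta Nt^2/\pi^2}\,dt\le\frac{40\pi^{3/2}}{\delta^{3/2}\sqrt N}.$$

**Case $s>N/4-\delta N/2$:** Now $\Phi_s$ may grow on the imaginary axis, and we move into the left half-plane. For $\mathrm{Re}\,z\le0$,
$$|e^z-1|\le|z|,\qquad|e^z-1-z|\le|z|^2/2.$$
Combining these with $|1+\zeta|\le\exp(\mathrm{Re}\,\zeta+|\zeta|^2/2)$ gives, for $\mu\in\{1/2,3/2\}$,
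$$|1+\mu(e^z-1)|\le\exp(\mu\,\mathrm{Re}\,z+2|z|^2).$$
In the present case $(N-s)/2+3s/2-k>\delta N/2$. Hence, for $\lambda\ge0$,
$$|\Phi_s(-\lambda+it)|\le\exp\big(-\lambda\delta N/2+2N\lambda^2+2Nt^2\big).$$
Completing the square in the Gaussian characteristic function gives
$$f(x)=e^{8N\lambda^2}\,\mathbb E\big[e^{-16iN\lambda G}\,e^{(-\lambda+i(G+U))x}\big].$$
Use $(G+U)^2\le2G^2+2\epsilon^2$ and $\mathbb E\,e^{4NG^2}=\sqrt2$, and take $\lambda=\delta/40$. Then
$$|S_s|\le\sqrt2\exp\big(10N\lambda^2-\lambda\delta N/2+4N\epsilon^2\big)=\sqrt2\,e^{-3\delta^2N/800}\le\frac C{\delta\sqrt N}.$$
Since $\delta<1$, this is the required bound. ∎

### A.3 Proof of Theorem 1

Averaging the $N$ individual minimizers in Lemma 1 gives $1\le\Gamma_N\le N$. Bounded values of $N$ can thus be absorbed into the constants, and we assume that $N$ is large. Put $\delta_w=3/4-w/N$. We use
$$\frac{m_{w-1}}{m_w}=\frac w{3(N-w+1)}\tag{A.3}$$
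and the following form of Stirling's bound [21, Ch. 10]:
$$\binom Nk\ge\sqrt{\frac N{8k(N-k)}}\ \frac{N^N}{k^k(N-k)^{N-k}}\qquad(0<k<N).\tag{A.4}$$

For $0\le l\le N-1$, let $\psi_l$ be a GHZ state on $N-l$ qubits tensored with $|0\rangle^{\otimes l}$. The GHZ factor has at least $2^{N-l-1}$ stabilizers of full weight. Multiplying them by $Z$ strings on the other qubits gives
$$A_w(\psi_l)\ge2^{N-l-1}\binom l{N-w}.\tag{A.5}$$

**Proof of (4):** Let $N/2<k\le2N/3$. Since $\delta_k\ge1/12$, Proposition 2 gives $a_k\le C2^N/\sqrt N$ on $\mathcal A$. This proves the lower bound.

For each $w\le k$, some state has $A_w\ge\alpha_w$, where
$$\alpha_w=\binom Nw\quad(w\le N/2),\qquad\alpha_w=\frac{2^N}{4\sqrt N}\quad(N/2<w\le k).$$
In the first case take a product state. In the second take $l=2(N-w)$ in (A.5) and use $\binom{2j}j\ge4^j/(2\sqrt j)$. Mixing these sector-length vectors with weights proportional to $m_w/\sqrt{\alpha_w}$ gives
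$$\sqrt{R_k}\le\sum_{w\le k}\frac{m_w}{\sqrt{\alpha_w}}.$$
The terms with $w\le N/2$ grow by a factor of at least $3$ at each step. Their sum is thus at most $CN^{1/4}2^{-N/2}m_{\lfloor N/2\rfloor}$. For $w\le2N/3$, the ratio (A.3) is at most $2/3$. The whole sum is therefore at most $CN^{1/4}2^{-N/2}m_k$, which proves (4).

**Lower bound on $\Gamma_N$:** Every $a\in\mathcal A$ has $\sum_wa_w\le2^N$. Hence some $k\in(N/2,2N/3]$ has $a_k\le7\cdot2^N/N$. For this $k$, (4) gives
$$F_k(a)\ge m_k^2/a_k\ge c\sqrt N\,R_k.$$

**Construction of the common measurement:** Let $a^{\rm Cl}_w=m_w/(2^N+1)$ be the average sector lengths of a uniformly random stabilizer state. Put
$$a^{\rm GHZ}=\sum_{l=0}^{N-1}\pi_lA(\psi_l),\qquad\pi_l\propto(|l-N/2|+1)^{-1/2},\qquad a^*=\tfrac13\big(a^{\rm pr}+a^{\rm GHZ}+a^{\rm Cl}\big).$$
The normalizing sum for $\pi$ is at most $C\sqrt N$. We claim that
$$a_w^{\rm GHZ}\ge\frac{c\,2^N}{N\sqrt{\delta_w}}\qquad(N/2<w\le3N/4-\sqrt N).\tag{A.6}$$

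Let $j=N-w<N/2$. The numbers $2^{-l-1}\binom lj$ form the distribution of the number $l$ of fair coin tosses before the $(j+1)$st head. This variable has mean $2j+1$ and variance $2j+2\le2N$. It is at most $N-1$ with probability $\Pr[\mathrm{Bin}(N,1/2)>j]\ge1/2$.

By Chebyshev's inequality, with probability at least $1/4$ we have both $l\le N-1$ and $|l-2j-1|\le3\sqrt N$. Since $2j=N/2+2\delta_wN$ and $\delta_wN\ge\sqrt N$, these values of $l$ satisfy $|l-N/2|+1\le6\delta_wN$. They therefore have $\pi_l\ge c/(N\sqrt{\delta_w})$, and (A.5) gives (A.6).

It remains to prove $F_k(a^*)\le C\sqrt N R_k$ in three ranges.

**Range $k\le N/2$:** For $0<y\le1$ we have $|1-3y|\le1+y$, so (A.2) gives $A_k\le(1+y)^Ny^{-k}$. Taking $y=k/(N-k)$ and using (A.4) gives $A_k\le\sqrt{2N}\binom Nk$. Thus $R_k\ge3^km_k/\sqrt{2N}$, whereas
$$F_k(a^*)\le3F_k(a^{\rm pr})=3\sum_{w\le k}3^wm_w\le\tfrac{27}8\,3^km_k\le5\sqrt N\,R_k.\tag{A.7}$$

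**Range $N/2<k\le3N/4-\sqrt N$:** Write $\delta=\delta_k$, so that $1/\delta\le\sqrt N\le\delta N$. The window $\mathcal W=[k-1/\delta,k]$ contains at least $1/\delta$ integers. On it, $w\ge N/4$ and $\delta_w\le2\delta$. By (A.3),
$$\frac{m_w}{m_{w-1}}=1+\frac{4\delta_wN+3}w\le1+36\delta.$$
Hence $m_w\ge cm_k$ throughout $\mathcal W$. The Cauchy–Schwarz inequality and Proposition 2 give
$$R_k\ge\min_{a\in\mathcal A}\frac{(\sum_{w\in\mathcal W}m_w)^2}{\sum_{w\in\mathcal W}a_w}\ge c\,2^{-N}m_k^2\sqrt{N/\delta}.\tag{A.8}$$

For $w\le k$, (A.3) also gives $m_{w-1}/m_w\le1-\delta_w$, so $\delta_wm_w^2\le m_w^2-m_{w-1}^2$. Since $\delta_w\ge\delta$, telescoping gives
$$\sum_{N/2<w\le k}m_w^2\sqrt{\delta_w}\le m_k^2/\sqrt\delta.$$
Combining this with (A.6)–(A.8),
$$F_k(a^*)\le5\sqrt N\,R_{\lfloor N/2\rfloor}+CN2^{-N}m_k^2/\sqrt\delta\le C\sqrt N\,R_k.$$

**Range $k>3N/4-\sqrt N$:** The Cauchy–Schwarz inequality gives $R_k\ge p_k^2/2^N$. Also $F_k(a^*)\le3F_k(a^{\rm Cl})=3(2^N+1)p_k$. By the central limit theorem,
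$$\frac{p_k+1}{4^N}=\Pr[\mathrm{Bin}(N,3/4)\le k]\ge c.$$
Thus $F_k(a^*)\le CR_k$. This completes the upper bound.

**Other true states:** Let $\rho\in M_1$ have eigenvalues $\lambda_a$. Let $\Lambda_{ab}=(\lambda_a-\lambda_b)/\log(\lambda_a/\lambda_b)$, read as $\lambda_a$ when the eigenvalues coincide. For a direction $v$, put $H_v=\sum_Pv_PP$. Then $\partial_v\log\sigma=H_v-\mathrm{Tr}(\rho H_v)$, and
$$v^TI_Qv=\min_{t\in\mathbb R}\sum_x\mathrm{Tr}(\Pi_x\rho)\big(\mathrm{Tr}(\hat\rho_xH_v)-t\big)^2,\qquad v^TJ_Qv=\min_{t\in\mathbb R}\sum_{a,b}\Lambda_{ab}\,|(H_v-t)_{ab}|^2.$$
Each form lies between $d\lambda_{\min}$ and $d\lambda_{\max}$ times its value at $I/d$. Every shadow penalty therefore changes by a factor in $[e^{-\beta},e^\beta]$. The last assertion of the theorem follows from (1). ∎

## Appendix B. Details for general hierarchies

We prove Theorem 2, taking $J_Q=1$ throughout.

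**Designs:** Call a finite POVM with real functions $f_1,\dots,f_p$ a *design* if $\sum_xf_i(x)\Pi_x=L_i$ for each $i$. Its costs are $T_k=\sum_{i\le p_k}\mathbb Ef_i^2$. A scheme gives a design with costs $T_k^{\rm sh}$, through $f_i(x)=\mathrm{Tr}(\hat\rho_xL_i)$.

Conversely, mix a design with a complete POVM used with probability $\epsilon$. Set $f_i=0$ on the new outcomes, and divide it by $1-\epsilon$ on the old ones. Extend the linearly independent operators $I,L_1,\dots,L_p$ to a basis of the Hermitian matrices. Use the estimator $1$ for $I$, and any unbiased estimators for the added basis elements. These values determine unbiased unit-trace snapshots, whose penalties are $T_k/(1-\epsilon)$. Thus designs and schemes give the same infima in (1).

**Range of the optima:** In the notation at the end of Appendix A, $\sum_{a,b}\Lambda_{ab}|(L_i)_{ab}|^2=1$. Since $(\lambda_a+\lambda_b)/2\le\kappa\Lambda_{ab}$, we have $\mathrm{Tr}(\rho L_i^2)\le\kappa$.

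Choose $i$ uniformly and measure $L_i$. Let $f_i$ be $p$ times the outcome, and let the other functions be zero. This design has cost at most $\kappa p^2$. By (2), both penalties satisfy
$$1\le R_1\le R_K\le\kappa p^2.\tag{B.1}$$

**Shadow penalty:** Put $r_k=\sqrt{R_k}$ and $r_0=0$. We show that
$$\Gamma^{\rm sh}\le Q:=\sum_{j=1}^K\frac{r_j-r_{j-1}}{r_j+r_{j-1}}.\tag{B.2}$$
The vectors $(T_k/R_k)_k$ of designs form a convex set, because designs can be mixed. If this set misses the orthant $\{x:\max_kx_k<\gamma\}$, a separating hyperplane gives a probability vector $\mu$ with $\sum_k\mu_kT_k/R_k\ge\gamma$ for all designs. It therefore suffices to show, for each $\mu$, that the infimum of this average is at most $Q$. By mixing $\mu$ with a vanishing fraction of the uniform vector, we may assume that all its entries are positive.

For each $l$, choose a design with functions $f_i^{(l)}$ and $T_l\le(1+\epsilon)r_l^2$. Define
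$$u_j=\Big(\sum_{k\ge j}\frac{\mu_k}{r_k^2}\Big)^{1/2},\qquad t_l=u_l-u_{l+1},\qquad S=\sum_lt_lr_l,\qquad\pi_l=\frac{t_lr_l}S,$$
with $u_{K+1}=0$. Run design $l$ with probability $\pi_l$. For $p_{j-1}<i\le p_j$, where $p_0=0$, report
$$f_i=\frac{t_l}{u_j\pi_l}f_i^{(l)}\quad\text{if }l\ge j,\qquad f_i=0\quad\text{if }l<j.$$
This is a design because $\sum_{l\ge j}t_l=u_j$. Its costs satisfy
$$\sum_k\frac{\mu_kT_k}{R_k}=\sum_ju_j^2\sum_{p_{j-1}<i\le p_j}\mathbb Ef_i^2\le(1+\epsilon)\sum_l\frac{t_l^2r_l^2}{\pi_l}=(1+\epsilon)S^2.$$
Summation by parts and the Cauchy–Schwarz inequality, as in the usual comparison of the Lorentz $\ell^{2,1}$ norm with the $\ell^2$ norm, give
$$S^2=\Big(\sum_ju_j(r_j-r_{j-1})\Big)^2\le Q\sum_ju_j^2(r_j^2-r_{j-1}^2)=Q\sum_k\mu_k=Q.$$
This proves (B.2).

The first term of $Q$ is $1$. Each later term equals $\tanh(\frac12\log(r_j/r_{j-1}))$, which is at most $\frac12\log(r_j/r_{j-1})$. Hence $Q\le1+\frac14\log(R_K/R_1)$, and (B.1) gives the first bound in (6).

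**Likelihood penalty:** Choose schemes $\Pi^{(l)}$ with $T_l^{\rm LL}\le(1+\epsilon)R_l$. Mix them with probabilities $\pi_l=(1-R_l/R_{l+1})/Q'$, where $R_{K+1}=\infty$ and $Q'$ normalizes the sum. Then $Q'\le1+\log(R_K/R_1)$.

Fisher information is affine under mixing, and $X\mapsto1/\mathrm{Tr}X^{-1}$ is concave on positive definite matrices [15]. Since $T_k^{\rm LL}\le T_l^{\rm LL}$ for $k\le l$, the mixture satisfies
$$\frac1{T_k^{\rm LL}}\ge\sum_{l\ge k}\frac{\pi_l}{(1+\epsilon)R_l}=\frac1{(1+\epsilon)Q'R_k}.$$
Together with (B.1), this gives the second bound in (6).

**The example:** Let $P_1,\dots,P_p$ be pairwise anticommuting Pauli strings on $\lceil p/2\rceil$ qubits. Let $M_k$ consist of the states proportional to $\exp(\sum_{i\le k}\theta_iP_i)$. At $I/d$, applying (B.1) to the first $k$ models gives $R_k\le k^2$.

Since $(\sum_iv_iP_i)^2=|v|^2I$ for real $v$, every state satisfies $\sum_i(\mathrm{Tr}\,\tau P_i)^2\le1$. By (A.1), the numbers $x_i=(I_C)_{ii}$ have sum at most $1$.

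Suppose that a scheme has $T_k\le\gamma R_k$ for every $k$, for either penalty. Then
$$\sum_{i\le k}\frac1{x_i}\le\gamma k^2=\gamma\sum_{i\le k}(2i-1)\qquad(k\le p).$$
Let $H$ be the sum in (7). The Cauchy–Schwarz inequality, followed by summation by parts with the decreasing weights $(2i-1)^{-2}$, gives
$$H^2\le\sum_{i\le p}\frac1{(2i-1)^2x_i}\le\gamma H.$$
Thus $\gamma\ge H$. Finally, $1/(2i-1)\le\frac12\log\frac i{i-1}$ for $i\ge2$. So $H-\frac12\log p$ decreases to its limit $\log2+\gamma_E/2>0.98$, where $\gamma_E$ is Euler's constant. ∎

## Appendix C. Proof of the risk bounds

We prove Theorem 3. Every limit in $n$ is taken at fixed $N$.

### C.1 Lower bounds

Fix $k$ and $b$. Let $h_{>k}=0$, and let the other coordinates of $h$ lie in $[-b,b]$. Then $R^*(h)\le R_k$. Put $\rho=\sigma(h/\sqrt n)$.

**Reduction to quadratic loss:** Let
$$u^2=\sum_P\big(\mathrm{Tr}\,P(\rho-\hat\sigma_n)\big)^2=d\,\mathrm{Tr}(\rho-\hat\sigma_n)^2.$$
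The Hessian of $\mathrm{Tr}(\tau\log\tau)$ in a direction $X$ is at least $\mathrm{Tr}X^2/\lambda_{\max}(\tau)$. On the segment from $\hat\sigma_n$ to $\rho$, we have $\lambda_{\max}(\tau)\le\lambda_{\max}(\rho)+u/\sqrt d$. Taylor's formula therefore gives
$$2D(\rho\|\hat\sigma_n)\ge\frac{u^2}{d\lambda_{\max}(\rho)+\sqrt d\,u}.$$
This also holds for singular $\hat\sigma_n$, where the left side is infinite.

For $1\le|P|\le k$, let $\hat h_P$ be $\sqrt n\,\mathrm{Tr}(P\hat\sigma_n)$ clipped to $[-b,b]$, and set the other coordinates to zero. Since $\sqrt n\,\mathrm{Tr}(P\rho)=h_P+o(1)$, we have $\sqrt n\,u\ge|\hat h-h|-o(1)$. The lower bound above increases with $u$, the distance $|\hat h-h|$ is bounded, and $d\lambda_{\max}(\rho)\to1$. Hence, uniformly in $h$ and $\hat\sigma_n$,
$$2nD(\rho\|\hat\sigma_n)\ge|\hat h-h|^2-o(1).\tag{C.1}$$

**Bayesian bound:** Give the free coordinates independent priors with density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$. This density has Fisher information $\pi^2/b^2$. The van Trees inequality [22] states that, for any estimator,
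$$\mathbb E(\hat h_P-h_P)^2\ge\big(\bar I_P+\pi^2/b^2\big)^{-1},$$
where $\bar I_P$ is the prior average of the Fisher information of the data about $h_P$.

By the chain rule, $\bar I_P$ is the expected average of $(I_C)_{PP}$ over the $n$ POVMs used, evaluated at $\theta=h/\sqrt n$. For one POVM this entry is
$$\sum_xq_x\,\frac{d\,\big(\mathrm{Tr}\,\tau_x\partial_P\sigma(\theta)\big)^2}{\mathrm{Tr}\,\tau_x\sigma(\theta)}.$$
It is continuous at $\theta=0$, uniformly over POVMs. By (A.1), there is therefore a point $a^{(n)}\in\mathcal A$ with $\sum_{|P|=w}\bar I_P=a^{(n)}_w+o(1)$. With (C.1) and the Cauchy–Schwarz inequality, the Bayes risk satisfies
$$2n\,\mathbb ED\ge\sum_{w\le k}\frac{m_w^2}{a_w^{(n)}+m_w\pi^2/b^2}-o(1).\tag{C.2}$$

For a nonadaptive procedure, $a^{(n)}$ is the expected average of the vectors of its POVMs, and it depends on neither $k$ nor $b$. Pass to a subsequence with $a^{(n)}\to a$, and then let $b\to\infty$. We obtain $\mathcal E\ge F_k(a)/R_k$ for every $k$, with the same $a$. Lemma 1 gives $\mathcal E\ge\Gamma_N$.

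For an arbitrary procedure, take $k=1$. The maximum of $a_1$ on $\mathcal A$ is $N$, so $R_1=9N$. Then (C.2) gives $\mathcal E\ge1$.

### C.2 Upper bounds

**The procedures:** Fix $0<\eta<1/4$. Choose positive vectors $a^{[k]}\in\mathcal A$ with $F_k(a^{[k]})\le(1+\eta)R_k$. Let $a^{[0]}$ be their mixture with weights proportional to $k^{-2}$. Each weight is at least $1/(2k^2)$.

For the two-stage procedure, put $\tilde a^{[k]}=a^{[k]}$. For the nonadaptive procedure, let all the $\tilde a^{[k]}$ equal one positive vector with $F_k\le(1+\eta)\Gamma_NR_k$ for every $k$. In both cases, put $B_k=F_k(\tilde a^{[k]})\ge R_k$.

Measure the first $\lceil\eta n\rceil$ copies with $\Pi[a^{[0]}]$. Let $Y_P$ be $\sqrt n$ times the sample mean of $\mathrm{Tr}(\hat\rho P)$. Put $v_w=m_w/(\eta a_w^{[0]})$, so that
$$m_wv_w\le4w^2R_w/\eta.\tag{C.3}$$
Select
$$\hat k\in\operatorname*{argmin}_k\Big\{B_k-\sum_{w\le k}U_w\Big\},\qquad U_w=|Y_w|^2-m_wv_w.$$
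Measure the remaining copies with $\Pi[\tilde a^{[\hat k]}]$. Let $\hat\theta_P$ be the new sample mean of $\mathrm{Tr}(\hat\rho P)$ for $|P|\le\hat k$, and zero otherwise. Return $\sigma(\hat\theta)$.

**The limit $n\to\infty$:** By compactness and the continuity of $R^*$, it suffices to consider local parameters $h_n\to h$. The snapshots are bounded, so the central limit theorem gives the joint limit
$$Y_w\Rightarrow h_w+\sqrt{v_w}\,\xi_w,$$
with independent standard Gaussian vectors $\xi_w$. Ties in the criterion have probability zero in the limit. Hence the law of $\hat k$ converges.

The relative entropy between two states (3) is a Bregman divergence of $\log Z$. The Hessian of $\log Z$ is globally bounded and equals the identity at zero. Given $\hat k=k$, the vector $\sqrt n\,\hat\theta-h_n$ has bounded fourth moments. The conditional value of $2n\,\mathbb ED$ therefore tends to $B_k/(1-\eta)+|h_{>k}|^2$. Thus
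$$\lim_n2n\,\mathbb ED\le\frac{\mathbb E\,W_{\hat k}}{1-\eta},\qquad W_k=B_k+|h_{>k}|^2,\tag{C.4}$$
where the right side is computed in the Gaussian limit.

**The oracle inequality:** Let $e_w=U_w-|h_w|^2$. Write $\langle h_w,\xi_w\rangle=|h_w|g_w$, with $g_w$ standard Gaussian. Then
$$|e_w|\le\eta|h_w|^2+V_w,\qquad V_w=v_w\Big(g_w^2/\eta+\big||\xi_w|^2-m_w\big|\Big).$$
Let $k^*$ minimize $W_k$, and let $k_-\le k_+$ be the numbers $k^*,\hat k$ in increasing order. The criterion equals $W_k-\sum_{w\le k}e_w-|h|^2$, so
$$W_{\hat k}\le W_{k^*}+\sum_{k_-<w\le k_+}|e_w|.$$
Put $t_w=\eta R_w/(2w^2)$. Since $W_{k_\pm}\le W_{\hat k}$,
$$\sum_{w>k_-}|h_w|^2\le W_{\hat k},\qquad\sum_{w\le k_+}t_w\le\eta R_{k_+}\le\eta W_{\hat k}.$$
It follows that
$$(1-2\eta)W_{\hat k}\le W_{k^*}+\sum_w(V_w-t_w)_+.\tag{C.5}$$

The centred chi-squared variable with $m$ degrees of freedom has $L^{12}$ norm at most $C\sqrt m$. By (C.3),
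$$\|V_w\|_{12}\le\frac{Cw^2R_w}{\eta^2\sqrt{m_w}}.$$
We also have $R_w\le F_w(a^{\rm pr})\le m_w^5$. For $w\le N/2$, this follows from $F_w(a^{\rm pr})\le\frac98 3^wm_w$. For $w>N/2$, it follows from $F_w(a^{\rm pr})\le10^N\le3^{5w}$. Consequently
$$\mathbb E(V_w-t_w)_+\le\frac{\mathbb EV_w^{12}}{t_w^{11}}\le C_\eta\frac{w^{46}R_w}{m_w^6}\le C_\eta w^{46}3^{-w},$$
where $C_\eta$ depends only on $\eta$. The sum over $w$ is bounded independently of $N$ and $h$.

Since $W_{k^*}\ge R_1=9N$, (C.4) and (C.5) give
$$\lim_n2n\,\mathbb ED\le\frac{1+C_\eta/N}{(1-\eta)(1-2\eta)}\,\min_kW_k.$$
The minimum is at most $(1+\eta)R^*(h)$ for the two-stage procedure. It is at most $(1+\eta)\Gamma_NR^*(h)$ for the nonadaptive one. Letting $\eta$ tend to zero sufficiently slowly with $N$ proves part 2. ∎

## References

[1] M. H. Amin, E. Andriyash, J. Rolfe, B. Kulchytskyy and R. Melko, Quantum Boltzmann machine, *Phys. Rev. X* **8** (2018) 021050.

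[2] H. Akaike, A new look at the statistical model identification, *IEEE Trans. Automat. Control* **19** (1974) 716.

[3] R. Shibata, An optimal selection of regression variables, *Biometrika* **68** (1981) 45.

[4] A. Kneip, Ordered linear smoothers, *Ann. Statist.* **22** (1994) 835.

[5] M. Guţă, T. Kypraios and I. Dryden, Rank-based model selection for multiple ions quantum tomography, arXiv:1206.4032.

[6] H. Yano and N. Yamamoto, Quantum information criteria for model selection in quantum state estimation, arXiv:2304.10949.

[7] H. Yano, Y. Maeda and N. Yamamoto, Statistical inference for quantum singular models, arXiv:2411.16396.

[8] R. D. Gill and S. Massar, State estimation for large ensembles, *Phys. Rev. A* **61** (2000) 042312.

[9] S. Chen, W. Gong and Q. Ye, Optimal tradeoffs for estimating Pauli observables, arXiv:2404.19105.

[10] Z.-P. Xu, Q. Ye, J. Wang, G. Koßmann, A. Winter and R. Schwonnek, Optimal strategies for shadow tomography with limited resources, arXiv:2608.08429.

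[11] R. King, D. Gosset, R. Kothari and R. Babbush, Triply efficient shadow tomography, arXiv:2404.19211.

[12] E. R. Anschuetz, C.-F. Chen, B. T. Kiani and R. King, Strongly interacting fermions are non-trivial yet non-glassy, arXiv:2408.15699.

[13] A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong and M. B. Wakin, Adaptive local measurements for quantum learning can exponentially outperform nonadaptive global measurements, arXiv:2610.38922.

[14] E. Läuter, Experimental design in a class of models, *Math. Operationsforsch. Statist.* **5** (1974) 379.

[15] F. Pukelsheim, *Optimal Design of Experiments* (Wiley, 1993).

[16] H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, *Nat. Phys.* **16** (2020) 1050.

[17] N. Wyderka and O. Gühne, Characterizing quantum states via sector lengths, *J. Phys. A* **53** (2020) 345302.

[18] E. M. Rains, Quantum shadow enumerators, *IEEE Trans. Inform. Theory* **45** (1999) 2361.

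[19] D. Miller et al., Experimental measurement and a physical interpretation of quantum shadow enumerators, arXiv:2408.16914.

[20] N. Linial and A. Samorodnitsky, Linear codes and character sums, *Combinatorica* **22** (2002) 497.

[21] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes* (North-Holland, 1977).

[22] R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* **1** (1995) 59.
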